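# ONE SPARE MISS: THE REGRET OF KEEPING THE RISK-BUDGET INVARIANT WHILE CHOOSING AMONG CONTROLLERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An operator has $K$ controllers, each keeping its cumulative miscoverage within $C$ of budget, and wants the decision loss of the best one. We ask what it costs to keep the *served* trajectory within $D$ of budget, surely and at all times. The stream is oblivious, losses are bounded, feedback is full and immediate, and the full and empty sets may be served. For a fixed target level, $C\ge14$ and long horizons ($T\ge C^{O(C)}\ln K$), the minimax expected regret is

$$\Theta(T/C)\ \text{ at } D=C-1,\qquad \Theta(\sqrt{CT\ln K})\ \text{ at } D=C,\qquad \Theta(\sqrt{T\ln K})\ \text{ at } D=C+1 .$$

The middle rate is known from online buffering. We show that one spare miss removes its factor $\sqrt C$, for arbitrary prediction sets and bounded losses. The proof is non-constructive and rests on a rigidity property of Bayes-optimal value functions. For nested sets we give an explicit policy and matching bounds once $T$ exceeds a constant multiple of $C\ln K$. With $s$ spare misses, $1\le s\le C/14$, the regret is then $\Theta(\sqrt{T\ln K}+\min\{\sqrt{CT\ln K},\,C^2\ln K/s\})$.

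## 1 INTRODUCTION

A forecasting service may run several calibration rules in shadow and serve whichever has recently led to good decisions. Each rule keeps its own misses close to budget, but the user receives a splice of their trajectories. A rule can be adopted just before it spends the misses it has saved, and dropped just before it repays them. Every tenure can therefore move the user's balance by the whole width of the tolerance.

Deployment risk control (DRC; Anonymous, 2027) treats both sides of this situation. Its Theorem A identifies compliance with confinement of the budget balance to a fixed interval, enforced by full and empty outputs. Its Theorem G.2 chooses among $K$ controllers with regret of order $\sqrt{T\ln K}$, up to confidence terms. That theorem confines only the controllers' simulated balances. The served-trajectory result, Theorem G.8, bounds false interventions and leaves the served balance uncontrolled.

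The standard repair is to switch rarely and to resynchronize the balance after each switch. This multiplies regret by $\sqrt C$, a factor known to be tight in online buffering (Geulen et al., 2010). For adaptive conformal inference with step size $\gamma$ (Gibbs & Candès, 2021), $C$ is of order $1/\gamma$, so the factor can be large.

**This paper.** We determine how far DRC's two guarantees can hold together. If the served balance must stay in the controllers' own interval, the factor $\sqrt C$ is unavoidable. If the radius is one miss smaller, regret is linear. If it is one miss larger, the unconstrained rate returns at long horizons, with a constant that does not depend on $C$.

There are three contributions. (i) *The characterization* (Theorem A) holds for arbitrary sets. Its main part is the upper bound at radius $C+1$. The policy must commit to one set without knowing which sets will miss, and no outcome of its coins may breach the interval. (ii) *An explicit policy* for nested sets (Theorem 3.1) gives the finite-horizon value of each spare miss. (iii) *One construction* (Theorem 3.2) supplies the $C$-dependent lower bounds on both sides of the transition.

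### 1.1 Related work

*Experts with state.* Blum & Burch (2000) combine stateful algorithms by paying a switching cost. The closest result is that of Geulen et al. (2010), who obtain matching bounds of order $\sqrt{BT\ln K}$ when the learner and the experts have buffers of the same size $B$. Our case $D=C$ transplants their result, and we claim no novelty for it.

*Budgeted experts.* Blum & Shao (2020) limit switching to bound regret and one-sided overspend, both by $O(\sqrt{CT\ln K})$ in our notation. Braverman et al. (2025; 2026) study regret against budget-feasible benchmarks under a spending constraint. Our lower bound uses the "spend, then save" and "save, then spend" pair that appears in the first of these papers. Our constraint is two-sided, holds on every prefix and every coin outcome, and does not loosen with $T$.

*Conformal selection and hard coverage.* Gasparin & Ramdas (2024) and Hegazy et al. (2025) aggregate or select conformal sets online, with guarantees at an inflated miscoverage level. Gui et al. (2026) and Liu (2026) quantify the efficiency that an online conformal predictor loses to coverage constraints.

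*Borrowed tools.* We use minimax duality for regret (Abernethy et al., 2009), Lagrangian prices for long-term constraints (Mahdavi et al., 2012), and systematic sampling (Madow, 1949).

## 2 THE SERVED LEDGER

### 2.1 Protocol

Fix $\alpha\in(0,1)$ and put $\rho=\min\{\alpha,1-\alpha\}$. All implied constants depend only on $\alpha$.

At step $t\le T$, each controller $k\in[K]$ proposes a set. The *meta-policy* sees these sets and serves one of them, or $O_{\rm full}$, or $O_{\rm empty}$. It then observes the miss indicator $m_t^a\in\{0,1\}$ and the loss $\ell_t^a\in[0,1]$ of each of these $K+2$ actions $a$. The output $O_{\rm full}$ never misses and $O_{\rm empty}$ always does. The stream is fixed in advance, as under DRC's Assumption G.1. The meta-policy knows $T$ and $C$ and may randomize.

Write $N_t^k=\sum_{u\le t}m_u^k$, $b_t^k=N_t^k-\alpha t$ and $L_t^k=\sum_{u\le t}\ell_u^k$. The same symbols without a superscript refer to the served trajectory. A stream is *admissible* if $|b_t^k|\le C$ for all $k$ and $t$.

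**Definition 2.1.** A meta-policy is *$D$-compliant* if $|b_t|\le D$ for every $t\le T$, every admissible stream and every outcome of its coins. The minimax regret is

$$\mathcal R(D)=\inf_{D\text{-compliant}}\ \sup_{\text{admissible}}\ \Big(\mathbb E L_T-\min_k L_T^k\Big).$$

We write $\mathcal R^{\rm nest}(D)\le\mathcal R(D)$ for the same quantity when the proposed sets are totally ordered by inclusion at each step. Thresholds on a common score are an example.

### 2.2 Counts

Let $\underline N_t=\lceil\alpha t-C\rceil$ and $\overline N_t=\lfloor\alpha t+C\rfloor$. Both sequences have increments in $\{0,1\}$. For an integer $s$, compliance at radius $C+s$ means

$$\underline N_t-s\le N_t\le\overline N_t+s .$$

We call $s$ the number of *spare misses*. Throughout, we assume

$$K\ge2,\qquad C\ge14,\qquad T\ge 7C\log_2K/\rho,\qquad s\in\mathbb Z. \tag{1}$$

## 3 THE TRANSITION, AND A POLICY THAT ATTAINS IT

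### 3.1 Arbitrary sets: a characterization

**Theorem A (One spare miss).** *Assume (1).*

(I) No spare miss. *If $-C/14\le s\le0$, then*
$$\mathcal R(C+s)=\Theta\big(|s|\,T/C+\sqrt{CT\ln K}\big).$$

(II) At least one spare miss. *If $s\ge1$, then*
$$\Omega(\sqrt{T\ln K})\ \le\ \mathcal R(C+s)\ \le\ O(\sqrt{T\ln K})+C^{O(C)}\ln K .$$
*If $s\ge 2C+1$, the factor $C^{O(C)}$ can be replaced by $C^{O(1)}$.*

In words, the radii $C-1$, $C$ and $C+1$ give three different long-horizon rates. Further slack changes the long-horizon regret by at most a constant factor.

*Proof sketch of (II).* By the minimax theorem we may fix a prior on streams. Let $V_t(y)$ be the optimal expected future loss from count $y$. Then $X_t^k=L_t^k+V_t(N_t^k)$ is a submartingale that starts at the optimal loss. Regret is governed by the quadratic variation of the differences $X^j-X^k$, whose jumps can have order $C$.

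With a spare miss, a controller can be followed indefinitely at offset $-1$, $0$ or $1$. If that controller is nearly optimal, the two adjacent slopes of $V$ are nearly bounded martingales, so they rarely change much. When two such controllers disagree, they shift the graph of $V$ against itself by one unit. Repeated disagreement therefore forces the slopes to coincide. Their common value is a price $\theta$ for which $(\ell^j-\ell^k)+\theta(m^j-m^k)$ is nearly a martingale difference. It has size $O(1)$, and its partial sums stay close to $X^j-X^k$. Appendix C gives the full proof, and Appendices A and B prove the remaining bounds.

### 3.2 Nested sets: the finite-horizon frontier

**Theorem 3.1 (Nested sets).** *Assume (1) and $1\le s\le C$. On nested streams, the explicit policy of Appendix D is $(C+s)$-compliant and has expected regret at most*
$$\frac8\rho\sqrt{T\ln K}+\frac{107\,C^2\ln K}{\rho^2 s}.$$
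*If also $s\le C/14$, then*
$$\mathcal R^{\rm nest}(C+s)=\Theta\Big(\sqrt{T\ln K}+\min\big\{\sqrt{CT\ln K},\ C^2\ln K/s\big\}\Big).$$

The policy weights controller $k$ by $\exp(-\eta(L^k+\theta b^k))$, with an adaptive price $\theta$. It uses one uniform random number for the whole deployment. For nested sets, a single spare miss starts to help at $T\asymp C^3\ln K$ and restores the unconstrained rate at $T\asymp C^4\ln K$.

### 3.3 Failure boundaries

**Theorem 3.2 (Lower bounds).** *Assume (1) and $s\ge-C/14$, and let $q=\lfloor\log_2K\rfloor$. For every integer $r$ with $1\le r\le\rho T/(7Cq)$,*
$$\mathcal R^{\rm nest}(C+s)\ \ge\ q\big(C\sqrt r/7-sr\big).$$
*Moreover, $\mathcal R^{\rm nest}(C+s)\ge\frac q2\sqrt{\lfloor T/q\rfloor/3}$.*

The first bound explains why the transition is abrupt. Over $r$ repetitions of a cycle, the best controller gains order $C\sqrt r$ by luck. Each spare miss is worth up to one unit in every cycle, and this linear term eventually dominates.

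## 4 LIMITATIONS AND CONCLUSION

**Limitations.** (i) Theorem A(II) proves that a policy exists and gives no efficient algorithm. (ii) For arbitrary sets at $s=1$, the additive term lies between order $C^2\ln K$ and $C^{O(C)}\ln K$. We do not close this gap. (iii) Regret is in expectation, for oblivious streams, binary proxies and immediate feedback. (iv) The boundary outputs must have bounded loss. (v) Switches carry no e-process certificate, and the dependence on $\alpha$ is not optimized.

**Conclusion.** In this model, the budget invariant can be carried from the controllers to the served trajectory. At long horizons, keeping the same radius costs a factor $\sqrt C$ in regret, and allowing one more miss reduces that factor to a constant.

## A FAILURE BOUNDARIES: PROOFS

*Proof of Theorem 3.2.* Index $2^q$ controllers by $\sigma\in\{\pm1\}^q$, and let any others be duplicates. Averages below are over these $2^q$ controllers. By Hölder's inequality and its fourth moment, a sum of $r$ independent uniform signs has expected absolute value at least $\sqrt{r/3}$.

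*Construction.* Each controller follows a fixed schedule of $O_{\rm full}$ and $O_{\rm empty}$, so the stream is nested. At *price* $c_t\in[-1,1]$, a miss has loss $(1+c_t)/2$ and a cover has loss $(1-c_t)/2$. Put $g=\lfloor C\rfloor-1\ge6C/7$.

For each coordinate $i\le q$, run $r$ copies of the following cycle. It starts and ends with all controllers at a common balance in $[0,1)$.

1. For $g$ steps at price $0$, controllers with $\sigma_i=1$ miss and the others cover.
2. Draw a fresh uniform sign $\xi$. For $g$ steps at price $\xi$, the roles are reversed. All counts now agree again.
3. All controllers miss until their count equals $\overline N_t$. They then cover until it equals $\underline N_t$, and then miss until their balance is nonnegative. The price is $-1$ when they miss and $+1$ when they cover.

Every balance stays in $[-C,C]$. Each of the three sweeps in stage 3 takes at most $2C/\rho$ steps, so a cycle takes at most $7C/\rho$. Fill any remaining time with a common compliant schedule at price $0$.

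*The meta-policy.* Let $z_t$ be the served count minus the average count. The served loss at step $t$ exceeds the average loss by $c_t(z_t-z_{t-1})$. Let $z'$ and $z''$ be the values of $z$ after stages 1 and 2.

Stage 2 contributes $\xi(z''-z')$, and $\mathbb E[\xi z']=0$. In stage 3 each step contributes $|z_t-z_{t-1}|$. Compliance forces $z\le s$ when the controllers are at $\overline N_t$, and $z\ge-s$ when they are at $\underline N_t$. So stage 3 contributes at least $|z''|-s$. The expected contribution of a cycle is therefore at least
$$\mathbb E\big[\xi z''+|z''|-s\big]\ge-s .$$

*The best controller.* In a cycle on coordinate $i$, the loss of controller $\sigma$ is $\sigma_i\xi g/2$ below the average. Choosing each $\sigma_i$ in hindsight gives an expected advantage of at least $q(g/2)\sqrt{r/3}\ge qC\sqrt r/7$. Some realization of the signs thus gives the first bound.

*The second bound.* Take two nested proper sets. Choose outcomes so that both miss when the common balance is negative and both cover otherwise. Split time into $q$ blocks of length $\lfloor T/q\rfloor$, with zero losses on any leftover steps. In block $i$, controller $\sigma$ proposes the set indexed by $\sigma_i$, whose loss is $(1-\sigma_i\xi_t)/2$ for independent signs $\xi_t$. The boundary outputs have loss $1$. Every meta-policy has expected loss at least the average, and the best controller has the stated expected advantage over the average. □

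*Consequences.* Let $r_0=\lfloor\rho T/(7Cq)\rfloor$, which is at least $1$ by (1). Taking $r=r_0$ gives the lower bound in Theorem A(I). For $1\le s\le C/14$, take $r=\min\{r_0,\lfloor(C/(14s))^2\rfloor\}$. Then $sr\le C\sqrt r/14$, so the regret is at least
$$qC\sqrt r/14=\Omega\big(\min\{\sqrt{CT\ln K},\,C^2\ln K/s\}\big).$$
Together with the second bound, this gives the lower bounds in Theorem A(II) and Theorem 3.1.

## B NO SPARE MISS: PROOFS

### B.1 Shedding one miss

Put $\Lambda=6/(1-e^{-\rho})$.

**Lemma B.1 (Soft wall).** *Suppose the served balance is $b\le D$, and fix a reference policy that does not depend on the coins used below. At each step, serve $O_{\rm full}$ with probability $f=\min\{1,e^{b-D+1}\}$, and otherwise copy the reference. Stop when such an override coincides with a miss of the reference.*

*Up to and including the stop, the balance stays at most $D$. The served count minus the reference count is constant until the stop, when it drops by one. The expected number of overrides is at most $\Lambda$. The mirror statement holds at $-D$ with $O_{\rm empty}$.*

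*Proof.* The rule copies only when $b<D-1$, so the balance stays at most $D$. The claim on counts is immediate.

Put $\psi=e^{b-D+1}\le e$, $c=1/(1-e^{-\rho})$ and $G(b)=c(\psi+e)\le\Lambda$. We show by backward induction that $G$ bounds the expected number of remaining overrides.

- If the reference covers, that number is at most $f+c(e^{-\alpha}\psi+e)\le G(b)$.
- If it misses and $f=1$, the number is $1\le G(b)$.
- If it misses and $f=\psi<1$, the number is at most $\psi+(1-\psi)c(e\psi+e)\le\psi+ce\le G(b)$. □

### B.2 Upper bound in Theorem A(I)

*The case $s=0$.* The shrinking dartboard algorithm (Geulen et al., 2010) samples experts with the exponential-weights marginals. At rate $\eta$, on oblivious losses in $[0,1]$, its expected regret is at most $\ln K/\eta+\eta T/8$, and it makes at most $\eta T$ switches in expectation.

Let $k$ be its choice at step $t$. Serve controller $k$ if $N_{t-1}=N_{t-1}^k$, serve $O_{\rm full}$ if $N_{t-1}>N_{t-1}^k$, and serve $O_{\rm empty}$ otherwise. In the second case $\underline N_t\le N_t^k\le N_t=N_{t-1}\le\overline N_t$. The third case is symmetric, so the policy is $C$-compliant.

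After a switch, one boundary output is repeated while the balance stays in $[-C,C]$. This lasts at most $2C/\rho$ steps. The regret is therefore at most $\ln K/\eta+3\eta CT/\rho$, which is $O(\sqrt{CT\ln K})$ for the best $\eta$.

*The case $s<0$.* Use the preceding policy as the reference, and let $z$ be the served count minus its count. Start in *high* mode. Change to *low* mode when the reference balance falls below $-C/2$, and change back when it exceeds $C/2$.

In high mode, apply Lemma B.1 with $D=C-|s|$ repeatedly while $z>-|s|$, and copy the reference once $z=-|s|$. Low mode is the mirror image. Thus $|z|\le|s|$ at all times.

In high mode the upper constraint holds by the lemma or because $z=-|s|$. The lower constraint holds because $b\ge-C/2-1-|s|\ge-D$. Low mode is symmetric. There are at most $2+T/C$ periods of constant mode, each using the lemma at most $2|s|$ times. The extra expected loss is at most $2|s|\Lambda(2+T/C)=O(|s|T/C)$. □

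## C ONE SPARE MISS: PROOF OF THE UPPER BOUND IN THEOREM A(II)

Since $\mathcal R$ is nonincreasing, we take $s=1$ until the final paragraph.

### C.1 The Bayesian problem

Round losses down to multiples of $1/T$, which changes regret by at most $1$. Consider policies that use only past misses and rounded losses. There are then finitely many admissible streams and finitely many deterministic $(C+1)$-compliant policies. A mixture of compliant policies is compliant. By von Neumann's minimax theorem, it suffices to bound the regret of the best such policy under each prior on admissible streams.

Fix a prior. Write $\mathbb E_{t-1}$ for expectation given the stream through step $t-1$, and $\Delta$ for the increment at step $t$. Let $S_t=[\underline N_t-1,\overline N_t+1]\cap\mathbb Z$.

Action $a$ is *safe* from $y\in S_{t-1}$ if $y+m_t^a\in S_t$ on every admissible continuation, including those outside the prior's support. At least one boundary output is always safe. Define $V_T=0$ and

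$$V_{t-1}(y)=\min_{a\text{ safe}}\ \mathbb E_{t-1}\big[\ell_t^a+V_t(y+m_t^a)\big]. \tag{2}$$

Play a minimizer on the support, and any safe action off it. This policy is compliant and has expected loss $V_0(0)$.

From count $y+1$, we can apply Lemma B.1 with the optimal policy from $y$ as the reference, and copy that policy after the stop. Our count never falls below the reference count, so every action is safe. With the mirror argument, this gives

$$|V_t(y+1)-V_t(y)|\le\Lambda. \tag{3}$$

Extend $V_t$ to $\mathbb Z$ by its value at the nearest point of $S_t$. Then (3) holds everywhere.

Put $X_t^k=L_t^k+V_t(N_t^k)$, so that $X_0^k=V_0(0)$ and $X_T^k=L_T^k$. Serving $k$ from $N_{t-1}^k$ is safe, and hence
$$\delta_t^k:=\mathbb E_{t-1}\Delta X_t^k\ge0 .$$
By (3), $|\Delta X_t^j-\Delta X_t^k|\le J:=1+4\Lambda C$.

### C.2 The rigidity lemma

**Lemma C.1 (Rigidity).** *Let $A=3(1+\Lambda)^2+25$. There is an integer $n\le C^{O(C)}$, depending only on $C$ and $\alpha$, with the following property. Take controllers $j\ne k$ and a window of at most $n$ steps, and condition on the history before the window. If $\mathbb E\sum_t(\delta_t^j+\delta_t^k)\le1$ over the window, then*
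$$\mathbb E\sum_t(\Delta X_t^j-\Delta X_t^k)^2\le An .$$

*Proof.* We choose $n$ at the end; the factors written $C^{O(C)}$ below do not depend on it. Put
$$x_t=N_t^j-N_t^k,\quad v_t=\Delta x_t,\quad u_t=\ell_t^j-\ell_t^k,\quad \delta_t=\delta_t^j+\delta_t^k,\quad \beta=\Lambda(2C+1).$$
Let $I_t\subseteq S_t$ consist of the integers from $\min\{N_t^j,N_t^k\}-1$ to $\max\{N_t^j,N_t^k\}+1$.

A *track* is a pair $(i,z)$ with $i\in\{j,k\}$ and $z$ an integer, $|z|\le2C+1$. There are at most $\beta$ tracks. The position of the track is $N_t^i+z$, and its relative value is
$$W_t^{i,z}=V_t(N_t^i+z)-V_t(N_t^i)\in[-\beta,\beta].$$
The track is *live* at $t$ if its position lies in $I_t$. It *dies* at $t$ if it is live at $t-1$ but not at $t$. Tracks with $|z|\le1$ are always live. Any other track can die only when $|x|$ moves from $|z|-1$ to $|z|-2$.

*Step 1 (one-step deviations).* Serving $j$ from $N_{t-1}^k$ leads to $N_t^k+v_t\in S_t$. This action is safe because of the spare miss. Applying (2), and then exchanging $j$ and $k$, gives

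$$\mathbb E_{t-1}\big[u_t+W_t^{k,v_t}\big]\ge-\delta_t^k,\qquad \mathbb E_{t-1}\big[-u_t+W_t^{j,-v_t}\big]\ge-\delta_t^j. \tag{4}$$

*Step 2 (live tracks are almost submartingales).* We claim that a track live at $t-1$ satisfies

$$\mathbb E_{t-1}\Delta W_t^{i,z}\ge-\delta_t-\Lambda\,\mathbb P_{t-1}(\text{it dies at }t). \tag{5}$$

Let $y$ be its position at $t-1$, and let $i'$ be the other controller. If serving $i$ from $y$ is safe, then (2) gives $\mathbb E_{t-1}\Delta W_t^{i,z}\ge-\delta_t^i$.

Otherwise, suppose serving $i$ can leave $S_t$ from above; the other case is symmetric. Then $y=\overline N_t+1$ and $N_{t-1}^i<\overline N_t$. Since $y\in I_{t-1}$, we have $N_{t-1}^{i'}=\overline N_t$. So $i'$ must cover, and serving it from $y$ is safe. The extension of $V_t$ gives $V_t(y+m_t^i)=V_t(y)$. Applying (2) to action $i'$ now yields
$$\mathbb E_{t-1}\Delta W_t^{i,z}\ge-\delta_t^i-\mathbb E_{t-1}[\ell_t^{i'}-\ell_t^i].$$
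By (3) and (4), the last expectation is at most $\delta_t^{i'}+\Lambda\mathbb P_{t-1}(v_t\ne0)$. Here $v_t\neq0$ exactly when the track dies, which proves (5).

*Step 3 (energy).* Let $\mathcal T$ be a predictable set of steps in the window, such that a given track is live at $t-1$ for all $t\in\mathcal T$. Let $\mathrm{runs}(\mathcal T)$ count the maximal intervals of $\mathcal T$. Use the identity
$$(\Delta W_t)^2=\Delta\big[(W_t+\beta)^2\big]-2(W_{t-1}+\beta)\Delta W_t .$$
The first term telescopes to at most $4\beta^2$ on each run. Bound the second by (5), using $0\le2(W+\beta)\le4\beta$ and the fact that a death ends a run. This gives

$$\mathbb E\sum_{t\in\mathcal T}(\Delta W_t)^2\le8\beta^2\big(1+\mathbb E\,\mathrm{runs}(\mathcal T)\big). \tag{6}$$

Consider the four slopes $W_t^{k,1},-W_t^{k,-1},W_t^{j,1},-W_t^{j,-1}$. Let $d_t\le2\Lambda$ be their maximum minus their minimum. Let $\zeta_t$ be the sum of their absolute increments, so $|\Delta d_t|\le\zeta_t$.

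By (6), each slope has expected quadratic variation at most $16\beta^2$ on the window. Cauchy–Schwarz gives $\mathbb E\sum_t\zeta_t\le16\beta\sqrt n$. Averaging the number of crossings over thresholds, we find $\varepsilon\in[1/\beta,2/\beta]$ such that the predictable set $\mathcal B=\{t:d_{t-1}>\varepsilon\}$ satisfies
$$\mu:=\mathbb E\,\mathrm{runs}(\mathcal B)\le1+16\beta^2\sqrt n .$$

*Step 4 (few disagreements occur in $\mathcal B$).* Suppose $t\in\mathcal B$, $v_t\ne0$ and $|x_{t-1}|=a$. The $a+2$ slopes of $V_{t-1}$ on $I_{t-1}$ include the four above. So two consecutive slopes differ by at least $\varepsilon/(a+1)\ge\beta^{-2}$. Say they belong to the edges $(y-1,y)$ and $(y,y+1)$.

Exactly one of the two controllers misses at step $t$. Its tracks at $y-1,y$ move to $y,y+1$. The other controller's tracks at $y,y+1$ stay in place. Both old slopes are thus carried to the same new slope, $V_t(y+1)-V_t(y)$. Their difference is therefore a signed sum of the increments of these four tracks. Hence some track that is live at $t-1$, and so has $|z|\le a+1$, satisfies $(\Delta W_t)^2\ge\beta^{-4}/16$.

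Let $n_a$ be the expected number of steps in $\mathcal B$ at which $|x|$ moves from $a$ to $a+1$, and set $n_a=0$ for $a<0$. These moves alternate with the reverse moves within each run. So the expected number of reverse moves in $\mathcal B$ is at most $n_a+\mu$.

For each track, apply (6) with $\mathcal T=\{t\in\mathcal B:\text{the track is live at }t-1\}$. A run of $\mathcal T$ ends with a run of $\mathcal B$ or with a death. Thus $\mathbb E\,\mathrm{runs}(\mathcal T)\le2\mu+n_{|z|-2}$. Summing over tracks with $|z|\le a+1$ gives

$$n_a\le128\beta^7\Big(1+2\mu+\max_{a'<a}n_{a'}\Big). \tag{7}$$

By induction, $n_a\le(1+128\beta^7)^{a+1}(1+2\mu)$. Since $a\le2C$, the expected number of steps in $\mathcal B$ with $v_t\ne0$ is at most $C^{O(C)}\sqrt n$. Therefore

$$\mathbb E\sum_t|v_t|\,d_{t-1}\le2n/\beta+C^{O(C)}\sqrt n. \tag{8}$$

*Step 5 (a single price).* Put $\theta_t=W_t^{k,1}$. Each of the four slopes at time $t$ is within $d_{t-1}+\zeta_t$ of $\theta_{t-1}$. So (4) implies

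$$\big|\mathbb E_{t-1}[u_t+\theta_{t-1}v_t]\big|\le\delta_t+\mathbb E_{t-1}\big[|v_t|d_{t-1}+\zeta_t\big]. \tag{9}$$

Let $B_t=V_t(N_t^j)-V_t(N_t^k)-\theta_tx_t$, so that $|B_t|\le2\beta$. Then

$$\Delta X_t^j-\Delta X_t^k=(u_t+\theta_{t-1}v_t)+x_t\Delta\theta_t+\Delta B_t. \tag{10}$$

The conditional mean of the left side is at most $\delta_t$ in absolute value, and $|x_t\Delta\theta_t|\le2C\zeta_t$. With (8) and (9), this gives
$$\mathbb E\sum_t|\mathbb E_{t-1}\Delta B_t|\le2n/\beta+C^{O(C)}\sqrt n .$$
Since $(\Delta B_t)^2=\Delta(B_t^2)-2B_{t-1}\Delta B_t$, it follows that
$$\mathbb E\sum_t(\Delta B_t)^2\le8n+C^{O(C)}\sqrt n .$$

Also $\mathbb E\sum_t(x_t\Delta\theta_t)^2\le64C^2\beta^2$ and $|u_t+\theta_{t-1}v_t|\le1+\Lambda$. Squaring (10) and summing bounds the quantity in the lemma by $(A-1)n+C^{O(C)}\sqrt n$. This is at most $An$ for a suitable $n\le C^{O(C)}$. □

### C.3 From pairs to regret

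Let $0<\eta\le e^{-3}/(nJ^2)$, and define
$$\Psi_t=-\frac1\eta\ln\Big(\frac1K\sum_ke^{-\eta X_t^k}\Big),\qquad h_t(k)\propto e^{-\eta X_t^k}.$$
Using $e^{-w}\le1-w+w^2$ for $|w|\le1$, we get
$$\Delta\Psi_t\ge\sum_kh_{t-1}(k)\Delta X_t^k-\frac\eta2\sum_{j,k}h_{t-1}(j)h_{t-1}(k)(\Delta X_t^j-\Delta X_t^k)^2 .$$

Split time into $\lceil T/n\rceil$ windows of at most $n$ steps. Condition on the history before one of them. Let $h$ be the weights at its start, and let $\Gamma_k=\mathbb E\sum_t\delta_t^k\ge0$ over the window. Since $\eta nJ\le1$, the weights stay within a factor $e$ of $h$.

Each pair has expected quadratic variation at most $An+nJ^2(\Gamma_j+\Gamma_k)$. This is Lemma C.1 when $\Gamma_j+\Gamma_k\le1$, and follows from the increment bound $J$ otherwise. The expected increase of $\Psi$ over the window is thus at least
$$\big(e^{-1}-\eta e^2nJ^2\big)\sum_kh(k)\Gamma_k-\frac{\eta e^2An}{2}\ \ge\ -4\eta An .$$

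Now $\Psi_0=V_0(0)$ and $\Psi_T\le\min_kL_T^k+\ln K/\eta$. Hence
$$V_0(0)-\mathbb E\min_kL_T^k\le\frac{\ln K}\eta+4\eta A(T+n).$$
Taking $\eta=\min\{\sqrt{\ln K/T},\,e^{-3}/(nJ^2)\}$ gives $O(\sqrt{T\ln K}+nJ^2\ln K)$, as claimed.

Finally, suppose $s\ge2C+1$, and repeat the argument with $S_t=[\underline N_t-s,\overline N_t+s]\cap\mathbb Z$. Every track can now be followed safely at all times. So (5) holds at every step without the death term, and every track has expected quadratic variation at most $16\beta^2$ on the whole window. The recursion (7) becomes $n_a\le256\beta^7$, and each $C^{O(C)}$ becomes $C^{O(1)}$. □

## D NESTED SETS: PROOF OF THEOREM 3.1

### D.1 Rounding

**Lemma D.1.** *On a nested stream, let $\nu_t$ be distributions on the $K+2$ actions, determined by the past of the stream. Put $M_t=\sum_{u\le t}\langle\nu_u,m_u\rangle$. There is a policy whose action at step $t$ has law $\nu_t$, and for which $\lfloor M_t\rfloor\le N_t\le\lceil M_t\rceil$ surely.*

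*Proof.* Draw $U$ uniformly from $[0,1)$ once. Let $U_t\in(0,1]$ be one minus the fractional part of $U+M_{t-1}$. It is uniform because the stream is fixed.

Order the outputs from smallest to largest, and serve the first at which the cumulative $\nu_t$-mass reaches $U_t$. This action has law $\nu_t$. The outputs that miss form an initial segment of the order. So the served output misses exactly when $\langle\nu_t,m_t\rangle\ge U_t$. By induction, $N_t=\lfloor U+M_t\rfloor$. □

### D.2 The policy

Set
$$\bar\theta=\frac7\rho,\qquad H=1+\bar\theta\le\frac8\rho,\qquad \eta=\min\Big\{\frac\rho4\sqrt{\frac{\ln K}T},\ \frac{\rho^2s}{107C^2}\Big\}.$$
Write $\mathbf b_t=(b_t^k)_k$, and define
$$p_t^k(\theta)\propto e^{-\eta(L_t^k+\theta b_t^k)},\qquad F_t(\theta)=\frac1\eta\ln\Big(\frac1K\sum_ke^{-\eta(L_t^k+\theta b_t^k)}\Big)-\eta C^2\theta^2 .$$
The variance of $\mathbf b_t$ under any distribution is at most $C^2$, so $F_t''\le-\eta C^2$.

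The policy keeps a price $\theta_t$, with $\theta_0=0$. Its *virtual balance* and *backlog* are
$$w_t=-F_t'(\theta_t)=\langle p_t(\theta_t),\mathbf b_t\rangle+2\eta C^2\theta_t,\qquad Q_t=M_t-\alpha t-w_t .$$
Step $t$ runs as follows.

1. Put $p=p_{t-1}(\theta_{t-1})$ and $\epsilon_t=|Q_{t-1}|/(4C)$.
2. Let $\nu_t$ give mass $(1-\epsilon_t)p$ to the controllers. Give mass $\epsilon_t$ to $O_{\rm full}$ if $Q_{t-1}>0$, and to $O_{\rm empty}$ otherwise. Serve by Lemma D.1.
3. After feedback, put $\pi_t=\langle p,m_t\rangle$ and $\tilde w_t=w_{t-1}+\pi_t-\alpha$. Let $\theta_t$ maximize $F_t(\theta)+\theta\tilde w_t$ over $|\theta|\le\bar\theta$.

We verify below that $\epsilon_t\le1/4$. Put $\omega_t=\tilde w_t-w_t$. This is the derivative of the maximized function at $\theta_t$, so $\theta_t\omega_t=\bar\theta|\omega_t|$.

### D.3 Analysis

We use the following fact twice. Tilting a distribution by $e^{-\eta f}$ changes the mean of $g$ by at most $\eta\,\mathrm{range}(f)\,\mathrm{range}(g)/4$. Indeed, the derivative of the mean along the tilt is a covariance.

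*The potential.* Let $\Phi_t=F_t(\theta_t)+\theta_tw_t=\max_\theta\{F_t(\theta)+\theta w_t\}$. Then $\Phi_0=0$ and $\Phi_T\ge F_T(0)\ge-\min_kL_T^k-\ln K/\eta$.

For $|\theta|\le\bar\theta$, the vector $c^k=\ell_t^k+\theta(m_t^k-\alpha)$ has range at most $H$. Hoeffding's lemma and the tilting fact give
$$F_t(\theta)-F_{t-1}(\theta)\le-\langle p,c\rangle+\tfrac12\eta CH|\theta-\theta_{t-1}|+\tfrac18\eta H^2 .$$
Strong concavity gives
$$F_{t-1}(\theta)+\theta w_{t-1}\le\Phi_{t-1}-\tfrac12\eta C^2(\theta-\theta_{t-1})^2 .$$
Add these at $\theta=\theta_t$. The two terms in $\theta_t-\theta_{t-1}$ total at most $\eta H^2/8$, so
$$\Phi_t+\bar\theta|\omega_t|+\langle p,\ell_t\rangle\le\Phi_{t-1}+\eta H^2/4 .$$
Summing over $t$ yields

$$\sum_t\langle p_{t-1}(\theta_{t-1}),\ell_t\rangle+\bar\theta\sum_t|\omega_t|\le\min_kL_T^k+\frac{\ln K}\eta+\frac{16\eta T}{\rho^2}. \tag{11}$$

*The backlog.* By concavity and the tilting fact,
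$$|\omega_t|\le|F_t'(\theta_{t-1})+\tilde w_t|=|\langle p-p_t(\theta_{t-1}),\mathbf b_t\rangle|\le4\eta C/\rho\le\rho/2 .$$
Also $|w_t|\le2C$ and $\pi_t=\alpha+\Delta w_t+\omega_t$. Hence over any $l$ consecutive steps, both $\sum\pi_t$ and $\sum(1-\pi_t)$ are at least $\rho l/2-4C$.

The choice of $\nu_t$ gives, for positive and negative parts,
$$Q_t^+\le\Big(1-\frac{\pi_t}{4C}\Big)Q_{t-1}^++\omega_t^+,\qquad Q_t^-\le\Big(1-\frac{1-\pi_t}{4C}\Big)Q_{t-1}^-+\omega_t^- .$$
Unrolling these, $|Q_t|\le e\sum_{u\le t}|\omega_u|\,e^{-\rho(t-u)/(8C)}$. Since $e\sum_{l\ge0}e^{-\rho l/(8C)}\le25C/\rho$, we obtain

$$|Q_t|\le\frac{100\,\eta C^2}{\rho^2},\qquad\sum_t\epsilon_t\le\bar\theta\sum_t|\omega_t|. \tag{12}$$

The first bound shows inductively that $\epsilon_{t+1}\le1/4$, so the policy is well defined.

*Compliance.* By (12) and the definition of $w_t$,
$$\Big|M_t-\sum_kp_t^k(\theta_t)N_t^k\Big|\le|Q_t|+2\eta C^2\bar\theta\le\frac{107\,\eta C^2}{\rho^2}\le s .$$
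Thus $M_t\in[\underline N_t-s,\overline N_t+s]$. The endpoints are integers, so Lemma D.1 keeps $N_t$ in the same interval.

*Regret.* The expected loss at step $t$ is at most $\langle p,\ell_t\rangle+\epsilon_t$. By (11) and (12), the expected regret is at most
$$\frac{\ln K}\eta+\frac{16\eta T}{\rho^2}\le\frac8\rho\sqrt{T\ln K}+\frac{107\,C^2\ln K}{\rho^2s}.$$
For $s\le C/14$, the better of this policy and the $C$-compliant policy of Appendix B.2 matches the lower bound of Appendix A. □
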